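# Bridge-assisted tunnelling in any dimension. The decay coefficient of the many-orbital Wegner model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the coupling between a donor and an acceptor falls off with distance across a $d$-dimensional lattice of $n$-orbital units with independent, unitarily invariant site Hamiltonians. The limiting level distribution may be any compactly supported law other than a point mass, under regularity and convergence assumptions that Wegner's Gaussian unitary model satisfies. The distance tends to infinity first and $n$ second. Outside the limiting band, the almost sure decay coefficient converges to an explicit norm built from the Blue's function of the disorder. Where the limiting density of states is positive, it tends to zero in Lebesgue measure. For $d\le3$ the limiting tunnelling coefficient is strictly smaller than that of the coherent potential approximation. For $d\ge4$ the two agree exactly up to an explicit threshold.

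## I. Introduction

Long-range electron transfer is usually characterized by the coefficient with which its rate decays as donor and acceptor are moved apart [1]. In superexchange the electron crosses the medium at an energy outside the band of bridge states [2]. The rate is then proportional to the squared modulus of a Green function of the medium. One would like to know its decay coefficient when the medium is disordered and, like a protein, offers many interfering pathways.

Gudowska-Nowak, Papp and Brickmann [3] posed this question for a chain described by Wegner's $n$-orbital model [4]. Using free random variables [5] and the Blue's function [6], they extracted a coefficient from the averaged amplitude at $n=\infty$. This is the coherent potential approximation (CPA). Two difficulties separate it from the coupling across an actual medium. Averaging cancels contributions that survive in the squared modulus [7]. Moreover, a limit taken at fixed distance says nothing about distances much larger than $n$, where rare resonances and destructive interference could change the exponent.

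Rigorous work at finite $n$ has mostly concerned Gaussian blocks. It gives localization for hopping below order $n^{-1/2}$ [8], the localization scale in one dimension [9,10], and lower bounds on the localization length inside the band [11]. The closest result is Grabsch's exact solution of a one-dimensional continuum wire with Gaussian matrix noise, including its many-channel limit outside the band [12]. For $d\ge2$, decay norms are classical when the Green function is positive [13]. Interfering pathways were studied in [14], and exactly on trees in [15]. We know of no previous determination of the decay coefficient of the orbital model for $d\ge2$.

Here we find its large-$n$ limit in every dimension, at every energy outside the limiting band, including internal gaps. The main step is a lower bound on the amplitude. A small random rotation of one unit leaves the ensemble unchanged but destroys any accidental cancellation, at a cost independent of $n$ and of the distance to the source. Perturbing the disorder to produce fluctuations is a device from Schenker's work [16], where it serves to prove upper bounds.

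Section II defines the model and states the main theorem. Section III collects auxiliary facts at fixed $n$, and Section IV solves the free model. The theorem is proved in Section V and compared with the CPA in Section VI.

## II. Effective coupling, Blue's function and the decay coefficient

Energies are measured in units of the hopping. The bridge Hamiltonian acts on $\ell^2(\mathbb Z^d;\mathbb C^n)$, $n\ge2$, and is
$$H=A+V,\qquad V_x=U_x\,\mathrm{diag}(\lambda_{x,1},\dots,\lambda_{x,n})\,U_x^* ,$$
where $A$ is the adjacency operator of $\mathbb Z^d$. The $U_x$ are Haar unitary. The level vectors $(\lambda_{x,j})_j$ are identically distributed and exchangeable. All these matrices and vectors are independent.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. Let $\mu$ be a compactly supported probability measure that is not a point mass. We assume throughout:

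* **(A1)** Given the other levels, each level has a density bounded by $M=n^{C_0}$, with $C_0>0$ fixed. Also $\mathbb E\|V_x\|\le M$.
* **(A2)** For each $\delta>0$, w.o.p. all levels at a given site lie within $\delta$ of $\operatorname{supp}\mu$, and their empirical law is within Lévy distance $\delta$ of $\mu$.

Wegner's model, $V_x=\sigma\cdot\mathrm{GUE}$, qualifies, with $\mu$ the semicircle law of variance $\sigma^2$. Its conditional density is the square of a normalized combination of $n$ Hermite functions, hence $O(n^{3/2})$. Independent levels with a bounded, compactly supported density also qualify. So do independent samples from any $\mu$ as above, each broadened uniformly over a width $1/n$.

An *orbital* $\alpha=(x,j)$ is the $j$th column of $U_x$ placed at $x$. In the orthonormal basis $|\alpha\rangle$, the diagonal of $H$ consists of the levels $\lambda_\alpha$, and the other entries depend only on the $U_x$.

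Call $z$, with $\operatorname{Im}z\ge0$, *admissible* if almost surely every $|\alpha\rangle$ lies in the range of $z-H$. Then $z-H$ is injective and $G_z|\alpha\rangle=(z-H)^{-1}|\alpha\rangle$ is well defined. Nonreal $z$ are admissible. For real admissible $E$, the matrix $G_E$ is Hermitian, and by the spectral theorem it is the entrywise limit of $G_{E+i\eta}$ as $\eta\downarrow0$. We write $G(x,y)$ for its $n\times n$ blocks.

If donor and acceptor have energy $E$ and are attached to orbitals $\alpha,\alpha'$, their effective coupling is proportional to $G_E(\alpha,\alpha')$ [3]. Lemma 2 below provides, for real admissible $E$, a deterministic seminorm $\gamma_{n,E}$ on $\mathbb R^d$ such that almost surely, for all $j,k$,
$$\log|G_E((0,j),(x,k))|=-\gamma_{n,E}(x)+o(|x|),\qquad |x|\to\infty. \tag{1}$$
This is the *decay coefficient*. At inadmissible $E$ we put $\gamma_{n,E}=0$.

Let $\nu$ be the density of states of $A$, and let $S=\operatorname{supp}(\nu\boxplus\mu)$ be the limiting band. Write $G_\mu(z)=\int(z-t)^{-1}d\mu(t)$ and $m=G_{\nu\boxplus\mu}$. The subordination theorem [17] gives analytic self-maps $\omega,w$ of the upper half-plane with
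$$m(z)=G_\nu(\omega)=G_\mu(w),\qquad \omega+w=z+1/m. \tag{2}$$
This is the addition law for Blue's functions: $w=B(m)$, where $B$ is a local inverse of $G_\mu$. Lemma 3 extends these functions to $\mathbb R\setminus S$. The CPA amplitude is $G^c(x)=(\omega-A)^{-1}(x,0)$. Put
$$J(0)=0,\qquad J(x)=\frac{G^c(x)}{m^2}\quad(x\neq0),\qquad s^2=\int\frac{d\mu(t)}{|w-t|^2}-|m|^2 .$$
At a real zero of $m$ one has $\omega=\infty$ and $w=z$, and we use the limiting value $J(x)=A(x,0)$. Finally define
$$q(x)=s^2|J(x)|^2,\qquad \hat q(g)=\sum_xq(x)e^{2g\cdot x},$$
$$K=\{g\in\mathbb R^d:\hat q(g)\le1\},\qquad \gamma_z(x)=\max_{g\in K}g\cdot x. \tag{3}$$

**Theorem 1.** *Let $d\ge1$ and assume (A1), (A2). Let $I\subset\mathbb R\setminus S$ be a compact interval.*

*(a) For all large $n$, every $E\in I$ is admissible, and*
$$\lim_{n\to\infty}\ \sup_{E\in I}\ \sup_{|x|=1}|\gamma_{n,E}(x)-\gamma_E(x)|=0 .$$

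*(b) For all large $n$, almost surely any spectrum of $H$ in $I$ is pure point, and every eigenfunction with eigenvalue $E\in I$ satisfies $\log\|\psi(x)\|=-\gamma_{n,E}(x)+o(|x|)$.*

*(c) Suppose also that the levels lie almost surely in a fixed compact set at distance greater than $2d$ from $E\in I$. Given $p,\varepsilon>0$, for all large $n$ and then all large $|x|$,*
$$e^{-p(1+\varepsilon)\gamma_E(x)}\le\mathbb E|G_E((0,j),(x,k))|^p\le e^{-p(1-\varepsilon)\gamma_E(x)} .$$

*(d) On the set of energies where $\nu\boxplus\mu$ has positive density, $\gamma_{n,E}(x)\to0$ in Lebesgue measure for every $x$.*

In Wegner's model the spectrum at finite $n$ is the whole line, so (a) and (b) give the limiting localization length of the band-tail states in every direction. The case $p=2$ of (c) concerns the mean kinetic rate.

## III. Green function of the bridge at fixed $n$

Write $T(\alpha,\alpha')=-\log|G_z(\alpha,\alpha')|$. The first estimate below goes back to Aizenman and Molchanov [18].

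**Lemma 1.** *The following hold for admissible $z$ and $t>0$.*

*(i) $\mathbb P(|G(\alpha,\alpha')|>t)\le36M/t$. The same holds for restrictions of $H$ to subsets of $\mathbb Z^d$.*

*(ii) $\mathbb P\big(|G(\alpha,\alpha'')|<t\,|G(\alpha,\alpha')G(\alpha',\alpha'')|\big)\le8Mt$.*

*(iii) $\|T((x,j),(y,k))\|_{L^p}\le C_p\,n^{2}(1+|x-y|)$ for $1\le p<\infty$, uniformly for bounded $z$.*

*Proof.* It suffices to treat nonreal $z$ and pass to the limit.

(ii) By the Schur complement formula, with $u=c-\lambda_{\alpha'}$,
$$G(\alpha',\alpha')=\frac1u,\quad G(\alpha,\alpha')=\frac{b_1}u,\quad G(\alpha',\alpha'')=\frac{b_2}u,\quad G(\alpha,\alpha'')=b_0+\frac{b_1b_2}u,$$
where $c,b_0,b_1,b_2$ do not depend on $\lambda_{\alpha'}$. The event is empty if $b_1b_2=0$. Otherwise it reads $|u(1+\theta u)|<t$ with $\theta=b_0/(b_1b_2)$. If $\theta\ne0$, the farther root of this quadratic is at distance at least $1/(2|\theta|)$ from $u$. Thus in every case $u$ lies within $2t$ of a root, and (A1) gives the bound.

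(i) A diagonal entry exceeds $t$ in modulus with probability at most $2M/t$. Label two distinct orbitals $1,2$. Since $\operatorname{Im}G\le0$, we have $|G_{12}|\le|G_{21}|+|G_{11}|+|G_{22}|$, and therefore
$$|G_{12}|\le|G_{12}G_{21}|^{1/2}+|G_{11}|+|G_{22}|.$$
By (ii), outside probability $12M/t$ both diagonal entries have modulus at most $t$ and $|G_{12}G_{21}|\le t|G_{11}|$. Then $|G_{12}|\le3t$.

(iii) By (i) and (ii) it suffices to bound the positive part of $T$ for neighbouring $x,y$. Let $\Lambda$ consist of $x,y$ and their neighbours, and let $N=n|\Lambda|$. The block of $G$ on $\Lambda$ is $(z-H_\Lambda-Z)^{-1}$. The matrix $Z$ does not depend on the levels in $\Lambda$ and vanishes on the rows and columns at $x,y$. By (i), $\mathbb P(\|Z\|>t)\le n^C/t$.

Apply Cramer's rule to the entry $(\alpha,\alpha')=((x,j),(y,k))$. The denominator has modulus at most $(|z|+\|H_\Lambda\|+\|Z\|)^N$. The numerator is affine in each of the other $N-2$ levels, and the coefficient of their product is $\pm H(\alpha,\alpha')$. Extracting leading coefficients one variable at a time expresses its modulus as
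$$|H(\alpha,\alpha')|\prod_i|\lambda_i-c_i|,$$
where $c_i$ does not depend on $\lambda_i$. We have $\mathbb P(|\lambda_i-c_i|<t)\le2Mt$ and $\mathbb P(|H(\alpha,\alpha')|^2<t)\le nt$. Minkowski's inequality now gives the bound $C_pn\log n$. ∎

For finite $\Lambda$ and fixed real $E$, the inverse $G_\Lambda=(E-H_\Lambda)^{-1}$ exists almost surely, and (i) gives
$$\mathbb P(\|G_\Lambda\|>t)\le36M(n|\Lambda|)^3/t. \tag{4}$$

The next lemma serves to define the quantity that we compute. It uses Björklund's shape theorem [19]: a stationary ergodic random pseudometric $D$ on $\mathbb Z^d$, whose distances have all moments finite, satisfies $D(0,x)=N(x)+o(|x|)$ almost surely for a deterministic seminorm $N$.

**Lemma 2.** *For real admissible $E$, (1) holds almost surely and in $L^1$.*

*Proof.* Abbreviate $T(x,y)=T((x,1),(y,1))$, which is symmetric. By Lemma 1 and a union bound there is a stationary field $f\ge0$ with exponential tails such that, for all $x,y,x'$,
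$$T(x,x')\le T(x,y)+T(y,x')+f(y)+C\log(2+|x-y|+|x'-y|),$$
$$T(x,y)\ge-f(y)-C\log(2+|x-y|).$$

Consider a chain $x_0,\dots,x_k$ of length $L=\sum|x_i-x_{i-1}|$. Remove its interior points by the first inequality, in rounds $l=0,1,\dots$. In round $l$ remove those whose index is an odd multiple of $2^l$. There are at most $k2^{-l}$ of them, and the subchains joining their current neighbours have total length at most $L$. Since
$$C\log(2+t)\le\varepsilon2^{-l-1}t+C_\varepsilon(l+1),$$
the logarithmic terms of all rounds sum to at most $\varepsilon L+C'_\varepsilon k$. Hence
$$T(x_0,x_k)\le\sum_iT_\varepsilon(x_{i-1},x_i),\qquad T_\varepsilon(x,y)=T(x,y)+f(x)+f(y)+\varepsilon|x-y|+C'_\varepsilon .$$

Enlarge $C'_\varepsilon$ so that $T_\varepsilon\ge0$. The infimum of these sums over chains is a stationary ergodic pseudometric $D_\varepsilon$, with $T\le D_\varepsilon\le T_\varepsilon$ off the diagonal. Let $N_\varepsilon$ be its limiting seminorm. As $f(x)=O(\log|x|)$ almost surely,
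$$\limsup_{|x|\to\infty}|T(0,x)-N_\varepsilon(x)|/|x|\le\varepsilon .$$
Thus $N_\varepsilon$ converges as $\varepsilon\to0$, and (1) follows for $j=k=1$. Relabelling the orbitals preserves the law, which gives the other $j,k$. Lemma 1(iii) gives uniform integrability. ∎

## IV. Free bridge. Sum over pathways

**Lemma 3.** *The functions $\omega,w$ continue meromorphically across $\mathbb R\setminus S$. For $z\notin S$, $w$ is finite and lies off $\operatorname{supp}\mu$, and $\omega\notin[-2d,2d]$. Moreover $\hat q(0)<1$, and $q(e)>0$ for each unit lattice vector $e$.*

*Proof.* By (2), the Nevanlinna representing measures of $\omega$ and $w$ add up to that of $z+1/m$. The latter function is meromorphic and real on $\mathbb R\setminus S$, so the same holds for $\omega$ and $w$. At such a point $E$, a nonconstant Nevanlinna function is locally invertible as a map of the Riemann sphere. If $w(E)$ is finite, $G_\mu=m\circ w^{-1}$ therefore continues analytically and with real values near it, so $w(E)\notin\operatorname{supp}\mu$. Likewise $\omega(E)\notin[-2d,2d]$. The function $1/G_\nu(\omega)-\omega$ is finite off this interval and vanishes at infinity. By (2), $w(E)$ is finite.

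For nonreal $z$ put $a_1=|m|^2\sum|J(x)|^2$ and $a_2=s^2/|m|^2$. Both are positive, and $a_1a_2=\hat q(0)$. Taking imaginary parts of the Cauchy transforms gives
$$\operatorname{Im}(1/m)=(1+a_1)\operatorname{Im}\omega=(1+a_2)\operatorname{Im}w .$$
With (2) this yields
$$\operatorname{Im}w=\operatorname{Im}z+a_1\operatorname{Im}\omega,\qquad \operatorname{Im}\omega=\operatorname{Im}z+a_2\operatorname{Im}w, \tag{5}$$
$$(1-\hat q(0))\operatorname{Im}w=(1+a_1)\operatorname{Im}z. \tag{6}$$
So $\hat q(0)<1$. As $z\to E\notin S$, equation (6) becomes $(1-\hat q(0))w'(E)=1+a_1$, with the same conclusion.

Finally, $s>0$ because $\mu$ is not a point mass. The equation for $G^c$ at the origin gives
$$J(e)=(z-w)/(2dm), \tag{7}$$
which is nonzero for nonreal $z$ by (5). For real $z$, either $J(e)=1$ or the walk expansion of $G^c(e)$ has terms of one sign. ∎

Since $q$ is even and decays exponentially, $K$ is a compact, convex, symmetric neighbourhood of $0$, and $\hat q<1$ in its interior. Thus $\gamma=\gamma_z$ is a norm.

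Let $v_x$, $x\in\mathbb Z^d$, be free self-adjoint variables of law $\mu$ under a faithful trace $\tau$, and put $h=A+v$. We write $\|X\|_2^2=\tau(X^*X)$. For matrices we use the same notation with the normalized trace $\operatorname{tr}$.

**Lemma 4.** *For $z\notin S$, the entries of $\mathcal G=(z-h)^{-1}$ are norm limits of polynomials in the $v_x$. For every $\varepsilon>0$,*
$$\|\mathcal G(0,y)\|\le C_\varepsilon e^{-(1-\varepsilon)\gamma(y)}. \tag{8}$$
*For every lattice vector $y\ne0$,*
$$\lim_{k\to\infty}\frac1k\log\inf_{\lambda\in\mathbb R}\|\mathcal G(0,ky)(\lambda-v_{ky})\|_2=-\gamma(y). \tag{9}$$

*Proof.* Put $\rho=(w-v)^{-1}$, $\xi=\rho-m$ and $Y=A+w-z$, and regard $J$ as a convolution operator. From (2),
$$J(1-mY)=Y,\qquad(1-mY)^{-1}=1+mJ,\qquad z-h=\rho^{-1}(1-\xi J)(1-mY).$$

The convolutions and $v$ generate a crossed product von Neumann algebra with faithful trace $X\mapsto\tau(X(0,0))$. In it they are free. Indeed, a centred convolution has zero diagonal, so an alternating centred product expands into products of centred functions of the $v_x$ with consecutive sites distinct.

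Haagerup and Larsen [20, Prop. 4.1] proved that the product of two $*$-free centred elements of such an algebra has spectral radius equal to the product of their $2$-norms. So $\xi J$ has spectral radius $\hat q(0)^{1/2}<1$, and
$$\mathcal G=\rho+\rho J(1-\xi J)^{-1}\rho .$$
For $y\ne0$ this is the pathway sum
$$\mathcal G(0,y)=\sum_{k\ge0}\sum_{x_1,\dots,x_k}J(x_1)J(x_2-x_1)\cdots J(y-x_k)\ \rho_0\,\xi_{x_1}\cdots\xi_{x_k}\,\rho_y, \tag{10}$$
whose $k=0$ term is $J(y)\rho_0\rho_y$. The polynomial approximation follows.

For $g$ in the interior of $K$, the kernel $J_g(x)=e^{g\cdot x}J(x)$ is summable by Cauchy–Schwarz, and $\xi J_g$ has spectral radius $\hat q(g)^{1/2}<1$. Replacing $J$ by $J_g$ multiplies (10) by $e^{g\cdot y}$. Hence $\|\mathcal G(0,y)\|\le C_ge^{-g\cdot y}$, and finitely many choices of $g$ give (8).

Multiply (10) on the right by $\lambda-v_y$. Split $\rho_0$ and $\rho_y(\lambda-v_y)$ into their means and centred parts. Each pathway produces reduced words, from which it is recovered by deleting an initial $0$ and a final $y$, if present. Different pathways are therefore orthogonal, and
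$$\|\mathcal G(0,y)(\lambda-v_y)\|_2^2=\frac{\|\rho_0\|_2^2\,\|\rho_0(\lambda-v_0)\|_2^2}{s^2}\,\Gamma(y),\qquad\Gamma=\sum_{k\ge0}q^{*k}. \tag{11}$$
The infimum of the prefactor over $\lambda$ is positive.

Now $\Gamma$ is the Green function of a killed random walk. Decomposition at a first visit gives $\Gamma(x+y)\Gamma(0)\ge\Gamma(x)\Gamma(y)$ and $\Gamma\le\Gamma(0)$. Thus $\tilde\gamma(y)=-\lim(2k)^{-1}\log\Gamma(ky)$ exists and extends to a seminorm, and $\Gamma(y)\le\Gamma(0)e^{-2\tilde\gamma(y)}$. Consider
$$\sum_y\Gamma(y)e^{2g\cdot y}=\sum_k\hat q(g)^k .$$
Its convergence in the interior of $K$ gives $\tilde\gamma\ge\gamma$. Conversely, if $g\cdot y\le\tilde\gamma(y)$ for all $y$, the left side converges at $tg$ for $0<t<1$. Then $g\in K$. Hence $\tilde\gamma=\gamma$, which proves (9). ∎

Taking the trace in (10) gives $\tau\mathcal G(0,y)=G^c(y)$, the formula used in [3]. The sum (11) is a form of the two-particle function of [4,5]. The substitution $J\to J_g$ is an imaginary gauge field, treated with free variables in [21].

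## V. Transition through the disordered medium. Proof of Theorem 1

Fix $z\notin S$ and a sequence $z_n\to z$, real if $z$ is real and constant otherwise. Free quantities are evaluated at $z$, and matrix quantities at $z_n$. Fix $0<\varepsilon<1/10$ and put
$$\Lambda(u,r)=\{y\in\mathbb Z^d:\gamma(y-u)\le r\},\qquad a=\max_{|e|=1}\gamma(e).$$

### A. Local inversion

**Lemma 5.** *For a fixed noncommutative polynomial $P$ and $\delta>0$, w.o.p. $\|P(V)\|$ and $\operatorname{tr}P(V)$ are within $\delta$ of $\|P(v)\|$ and $\tau P(v)$.*

*Proof.* By (A2) we may condition on levels that satisfy its conclusion with some $\delta_n\to0$. It suffices to treat any deterministic sequence of such levels. Reordering them at a site does not change the conditional law of $V$. Choose the orders at the finitely many relevant sites so that the joint empirical law tends to the product of copies of $\mu$; independent random orders achieve this. The diagonal matrices then converge strongly, that is, in traces and norms of all polynomials.

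Collins and Male [22, Thm. 1.4] proved that strong convergence persists when independent Haar unitaries are adjoined, their limits being free Haar unitaries free from the rest. This gives convergence of our two quantities. Both are Lipschitz functions of the $U_x$ in Hilbert–Schmidt norm, with bounded constants. Concentration on products of unitary groups [23] bounds the probability of a fixed deviation by $Ce^{-cn}$. ∎

Take $\ell$ large and independent of $n$. For $y\in\Lambda(0,\ell)$ choose polynomials $Q_y$ with $\|Q_y(v)-\mathcal G(0,y)\|\le e^{-\ell}$, and put $Q_y=0$ elsewhere. Define $R_y$ by
$$\sum_{y'}Q_{y'}(V)\,(z_n-H)(y',y)=\delta_{0y}-R_y .$$
It vanishes outside $\Lambda(0,\ell+a)$. By (8), its free counterpart has norm at most $C_\varepsilon e^{-(1-\varepsilon)\ell}$. Lemma 5 shows that, for large $\ell$, w.o.p.
$$\sum_y\|R_y\|\le e^{-(1-2\varepsilon)\ell},\qquad\max_y\|Q_y(V)\|\le C_1:=\|\mathcal G\|+1 .$$
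Call the origin *good* if these bounds hold. Translation defines good sites $u$ and matrices $Q^u_y$. Goodness depends on a finite set of sites that does not change with $n$. At a good site, every function $\psi$ satisfies
$$\Big\|\psi(u)-\sum_{y\in\Lambda(u,\ell)}Q^u_y\,\big((z_n-H)\psi\big)(y)\Big\|\le e^{-(1-2\varepsilon)\ell}\max_{\Lambda(u,\ell+a)}\|\psi\|. \tag{12}$$

### B. Resonances do not slow the decay

Let $z$ be real. We use the multiscale induction of [24], with balls of the norm $\gamma$ so as to preserve the exponent in every direction.

Call $u$ *$(r,\theta)$-regular* if every $\psi$ with $(z_n-H)\psi=0$ on $\Lambda(u,r)$ satisfies
$$\|\psi(u)\|\le e^{-\theta r}\max_{\Lambda(u,r+a)}\|\psi\| .$$
This event depends only on $V$ in $\Lambda(u,r)$. Put
$$r_0=n,\quad r_{k+1}=r_k^{3/2},\qquad\theta_0=1-3\varepsilon,\quad\theta_{k+1}=\theta_k-13r_k^{-1/2}.$$
For large $n$, all $\theta_k\ge1-4\varepsilon$. We claim that for large $n$ and all $k$,
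$$\mathbb P\big(0\text{ is not }(r_k,\theta_k)\text{-regular}\big)\le r_k^{-7d}. \tag{13}$$

W.o.p. all sites of $\Lambda(0,n)$ are good. We can then iterate (12) at least $\lfloor(n-\ell)/(\ell+a)\rfloor$ times. For large $\ell$ this proves the case $k=0$.

Assume (13) for $r=r_k$ and $\theta=\theta_k$, and let $R=r_{k+1}$. By independence and (4), the following two statements hold outside probability $CR^{2d}r^{-14d}+r^Ce^{-\sqrt r}\le R^{-7d}$.

* All irregular sites of $\Lambda(0,R)$ lie in one ball $D=\Lambda(u_0,2r)$, with $u_0\in\Lambda(0,R)$.
* $\|G_{\Lambda(u,2r)}\|\le e^{\sqrt r}$ for every $u\in\Lambda(0,R)$.

Let $\psi$ solve the equation in $\Lambda(0,R)$, with $\psi(0)\ne0$. Start at $u=0$ and move as follows while $\gamma(u)\le R-6r$.

If $u\notin D$, regularity gives $u'\in\Lambda(u,r+a)$ with $\|\psi(u)\|\le e^{-\theta r}\|\psi(u')\|$. Move to $u'$.

If $u\in D$, then $D\subset\Lambda(0,R-2r)$. Solving the equation in $D$ gives $\|\psi(u)\|\le Cr^de^{\sqrt r}\|\psi(y)\|$ for some exterior neighbour $y$ of $D$. That site is regular. So there is $u'\in\Lambda(u_0,3r+2a)$ with $\|\psi(u)\|\le\frac12\|\psi(u')\|$. Move to $u'$.

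The norm of $\psi$ increases strictly, so the process stops. The displacement from the start of the first move of the second kind to the end of the last is at most $6r$. Hence there are at least $(R-12r)/(r+a)$ moves of the first kind. This gives $(R,\theta_{k+1})$-regularity and proves (13).

By Borel–Cantelli, almost surely for all large $k$, every site of $\Lambda(0,2r_{k+2})$ is $(r_k,1-4\varepsilon)$-regular and $\|G_{\Lambda(0,r_k)}\|\le r_k^C$. For an orbital $\alpha$ at the origin put $\psi_k=G_{\Lambda(0,r_k)}|\alpha\rangle$. The difference $\psi_{k+1}-\psi_k$ solves the homogeneous equation in $\Lambda(0,r_k)$. On $\Lambda(0,r_k/2)$ it is therefore bounded by $2r_{k+1}^Ce^{-r_{k-1}/2}$. Thus $\psi_k$ converges pointwise to a polynomially bounded solution of $(z_n-H)\psi=|\alpha\rangle$.

If $r_{k+1}\le\gamma(x)<r_{k+2}$, apply regularity at scale $r_k$ successively $\lfloor\gamma(x)/(r_k+a)\rfloor-1$ times, starting at $x$. This gives $\|\psi(x)\|\le e^{-(1-5\varepsilon)\gamma(x)}$ for large $|x|$. In particular $\psi\in\ell^2$. For large $n$, then, $z_n$ is admissible and
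$$\gamma_{n,z_n}\ge(1-5\varepsilon)\gamma. \tag{14}$$

### C. Interference does not accelerate the decay

Here $z$ may be real or nonreal. Fix a lattice vector $y_0\ne0$, and let $y$ be a large multiple of it, independent of $n$.

We first show that w.o.p., with $C_2$ independent of $y$,
$$\|V_y\|,\ \|G(y,y)\|\le C_2,\qquad\|G(0,y)\|\le e^{-(1-\varepsilon)\gamma(y)},$$
$$\inf_{|\lambda|\le C_2}\|G(0,y)(\lambda-V_y)\|_2\ge b:=e^{-(1+\varepsilon)\gamma(y)}, \tag{15}$$
where $\lambda$ is real. W.o.p. all sites of $\Lambda(y,n)$ are good, and by Lemma 1(i), $\|G(u,y)\|\le e^{\sqrt n}$ on $\Lambda(y,2n)$. Iterating (12) gives
$$\|G(u,y)\|\le2C_1+2^{-cn}e^{\sqrt n}\le3C_1\qquad\text{on }\Lambda(y,n/2).$$
One more application gives $\|G(0,y)-Q_y(V)\|\le3C_1e^{-(1-2\varepsilon)\ell}$. Choose $\ell$ large in terms of $y$. Then (15) follows from Lemma 4, used with $\varepsilon/2$, and Lemma 5. Uniformity in $\lambda$ holds because the squared norm is quadratic in $\lambda$.

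**Lemma 6.** *Let $\psi=G|(x,1)\rangle$. Uniformly in $x\ne y$, w.o.p.*
$$\|\psi(0)\|\ge e^{-(1+5\varepsilon)\gamma(y)}\|\psi(y)\| .$$

*Proof.* Let $X$ be an independent GUE matrix with $\mathbb E|X_{ij}|^2=1/n$, and let $t=e^{-3\varepsilon\gamma(y)}$. Replace $U_y$ by $e^{itX}U_y$. The new medium has the same law as the old one. It therefore suffices to prove the claim for its solution $\psi'$.

Assume (15) for the old medium, and $\|X\|\le3$. Both hold w.o.p. and neither involves $x$. Write $P=G(0,y)$. The potential at $y$ changes by $\Delta=it[X,V_y]+O(t^2)$, and the source is unchanged. Uniqueness of $\ell^2$ solutions gives
$$\psi'=\psi+G(\cdot,y)\Delta\psi'(y).$$
With $\phi=\psi(y)$, it follows that $\|\psi'(y)-\phi\|\le Ct\|\phi\|$ and
$$\|\psi'(0)\|\ge F(X)-Ct^2\|P\|\|\phi\|,\qquad F(X)=\|\psi(0)+itP[X,V_y]\phi\|. \tag{16}$$
The constants do not depend on $y$.

Condition on the old medium. The identity $\mathbb E[XZX]=(\operatorname{tr}Z)\mathbf 1$ gives
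$$\mathbb E_X\|P[X,V_y]\phi\|^2=\int\|P(\lambda-V_y)\|_2^2\,d\pi_\phi(\lambda)\ge b^2\|\phi\|^2,$$
where $\pi_\phi$ is the spectral measure of $V_y$ in the vector $\phi$. As $X$ is centred, $\mathbb E_XF^2\ge t^2b^2\|\phi\|^2$, whatever the value of $\psi(0)$.

The Hilbert–Schmidt Lipschitz constant of $F$ is at most $Ct\|P\|\|\phi\|$, and $\|P\|/b\le e^{2\varepsilon\gamma(y)}$. Gaussian concentration therefore gives $F\ge tb\|\phi\|/2$ outside probability $Ce^{-c_yn}$. Since $t\|P\|\le e^{-\varepsilon\gamma(y)}b$, the error in (16) is at most $tb\|\phi\|/4$ for large $y$. Hence $\|\psi'(0)\|\ge(tb/8)\|\psi'(y)\|$, which implies the claim. ∎

Let $L_k=\mathbb E\log\|\psi(0)\|$ when the source is at $x=ky$. By stationarity,
$$L_{k-1}-L_k=\mathbb E\log\big(\|\psi(y)\|/\|\psi(0)\|\big).$$
Apply Lemma 1(ii) to the orbitals $(0,1),(y,j),(x,1)$ for each $j$, and then Lemma 1(iii) to $T((0,1),(y,j))$. This bounds the $L^2$ norm of the positive part of the logarithm by $C_yn^C$, uniformly in $x$. By Cauchy–Schwarz, the exceptional event of Lemma 6 contributes $o(1)$.

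For large $n$ we thus have $L_{k-1}-L_k\le(1+6\varepsilon)\gamma(y)$ for all $k\ge2$ simultaneously. Therefore
$$\liminf_{k\to\infty}L_k/k\ge-(1+6\varepsilon)\gamma(y). \tag{17}$$

For real $z$, Lemma 2 identifies the limit as $-\gamma_{n,z_n}(y)$. Together with (14) and homogeneity, this proves $\gamma_{n,z_n}(y_0)\to\gamma_z(y_0)$ for each lattice vector. Seminorms that converge on the lattice converge uniformly on the unit sphere. Since $z_n\to z$ was arbitrary, compactness gives admissibility and convergence uniformly on $I$. This proves (a).

### D. Eigenfunctions, mean rate and energies in the band

*Proof of (b).* We use two facts from Simon and Wolff [25], valid when $\lambda_\alpha$ has a conditional density. The spectral measure of $|\alpha\rangle$ almost surely gives no mass to a Lebesgue null set that does not depend on $\lambda_\alpha$. It is almost surely pure point on an interval of admissible energies. The second fact gives pure point spectrum.

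Let $H^\alpha$ be the compression of $H$ to $|\alpha\rangle^\perp$, and let $\chi$ be the projection of $H|\alpha\rangle$ to that space. Call $E\in I$ *typical* if $E-H^\alpha$ is injective, $\chi$ is in its range, and
$$\varphi_E=|\alpha\rangle+(E-H^\alpha)^{-1}\chi$$
has the asymptotics in (b). This property does not involve $\lambda_\alpha$.

Each fixed $E\in I$ is almost surely typical. Indeed, $G(\alpha,\alpha)\ne0$ by Lemma 1(iii). A null vector of $E-H^\alpha$ would be a multiple of $G|\alpha\rangle$ vanishing at $\alpha$, so it is zero. Also $\varphi_E=G|\alpha\rangle/G(\alpha,\alpha)$, to which (1) applies.

By Fubini and the first fact, almost surely every atom in $I$ of the spectral measure of $|\alpha\rangle$ is typical, for every $\alpha$. Given an eigenfunction $\psi$, choose $\alpha$ with $\langle\alpha|\psi\rangle\ne0$. Its eigenvalue is such an atom, and injectivity gives $\psi=\langle\alpha|\psi\rangle\varphi_E$.

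*Proof of (c).* The lower bound follows from Jensen's inequality, Lemma 2 and (a).

For the upper bound, let $\psi=G|(x,k)\rangle$, which is now bounded by a deterministic constant. We may assume $\psi(0)\ne0$. At $u\ne x$, the equation shows that $\|\psi\|$ is larger at some neighbour by a fixed factor greater than one. Start at $0$ and repeatedly move from $u$ to a maximizer of $\|\psi\|$ in $\Lambda(u,\ell+a)$, until $\Lambda(x,\ell)$ is reached. This produces distinct sites $u_0,\dots,u_N$, with $N\ge N_x:=(\gamma(x)-\ell)/(\ell+a)$. By (12),
$$\|\psi(0)\|^p\le C\prod_{i<N}\big(e^{-p(1-2\varepsilon)\ell}+\mathbf 1_{\{u_i\text{ not good}\}}\big).$$
By finite-range dependence, any $j$ given distinct sites all fail to be good with probability at most $\delta_n^j$, where $\delta_n\to0$. Summing over paths gives
$$\mathbb E\|\psi(0)\|^p\le C\sum_{N\ge N_x}\Big[|\Lambda(0,\ell+a)|\big(e^{-p(1-2\varepsilon)\ell}+\delta_n\big)\Big]^N\le C'e^{-p(1-4\varepsilon)\gamma(x)}$$
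for large $\ell$ and then large $n$. As $\varepsilon$ is arbitrary, (c) follows.

*Proof of (d).* Let $z$ be nonreal, with Poisson kernel $P_z$. Entries of the Green function are Cauchy transforms of finite measures and belong to the Smirnov class. The logarithm of $\|\psi(0)\|$ is therefore at most the Poisson integral of its boundary values, so
$$L_k(z)\le\int P_z(E)L_k(E+i0)\,dE .$$
By Lemma 1(i), $L_k(E+i0)\le C_n$. Together with Lemma 2 this gives $\limsup_kL_k(E+i0)/k\le-\gamma_{n,E}(y)$ for almost every $E$. Fatou's lemma, (17) and homogeneity yield
$$\limsup_{n\to\infty}\int P_z(E)\gamma_{n,E}(y_0)\,dE\le\gamma_z(y_0). \tag{18}$$

Let $S_+$ be the set of positive limiting density. For almost every $E\in S_+$, the functions $m,\omega,w$ have finite limits at $E+i0$, and $\operatorname{Im}\omega+\operatorname{Im}w>0$ there. If $\operatorname{Im}\omega>0$, then $a_1$ has a positive limit. If $\operatorname{Im}w>0$, then $a_2$ does. So (5) makes both imaginary parts positive. By (6) and (7), $\hat q(0)\to1$ while $q(e)$ has a positive limit. Since $q$ is even,
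$$\hat q(g)\ge\hat q(0)+2q(e)(\cosh2g_i-1)\qquad\text{for each }i .$$
Hence $K$ shrinks to $\{0\}$ and $\gamma_{E+i\eta}\to0$.

Let $\pi$ be a vague limit point of the measures $\gamma_{n,E}(y_0)\,dE$. By (18) its Poisson integral is at most $\gamma_z(y_0)$. By Fatou's boundary theorem, its absolutely continuous part vanishes on $S_+$. Up to a Lebesgue null set, $S_+$ is thus exhausted by compact sets of $\pi$-measure zero. On each of them the integral of $\gamma_{n,E}(y_0)$ tends to zero along the subsequence. Every subsequence has such a further subsequence, which proves convergence in measure. Taking the coordinate vectors for $y_0$ gives all $x$. ∎

## VI. Comparison with the coherent potential approximation

Let $E\notin S$ be real, with $m(E)\ne0$. Then $|G^c|$ is a multiple of the Green function of a killed nearest-neighbour walk. The argument following (11) shows that it decays along lattice rays with coefficient
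$$\gamma^{\rm CPA}_E(x)=\max_{g\in K^c}g\cdot x,\qquad K^c=\Big\{g:2\sum_i\cosh g_i\le|\omega|\Big\}.$$
For $d=1$ this is the coefficient of [3]. The set $K^c$ is strictly convex, so for $x\ne0$ the maximizer $g(x)$ is unique.

Let $\Sigma(m)=B(m)-1/m$ be the self-energy, and let $\Pi(g)=\sum_xG^c(x)^2e^{2g\cdot x}$. Since $B'(m)=-1/(m^2+s^2)$ and $\hat q=s^2(\Pi-m^2)/m^4$, formula (3) becomes
$$\boxed{\ \gamma_E(x)=\max\{\,g\cdot x:\ \Sigma'(m)\,\Pi(g)\le1\,\}\ } \tag{19}$$
Here $\Sigma'(m)>0$. For the semicircle law, $\Sigma'=\sigma^2$.

**Theorem 2.** *Let $E\notin S$ be real, with $m(E)\neq0$, and let $x\ne0$.*

*(a) $\gamma_E(x)\le\gamma^{\rm CPA}_E(x)$, with equality if and only if $\Sigma'(m)\Pi(g(x))\le1$.*

*(b) For $d\le3$ the inequality is always strict.*

*(c) Let $d\ge4$ and let $\mu$ be semicircular. Fix $\omega>2d$ and put $E=\omega+\sigma^2G_\nu(\omega)$, with $0<\sigma^2<1/\Pi(0)$. Then $E$ lies above $S$, and equality holds exactly when $\sigma^2\le1/\Pi(g(x))$. This threshold lies strictly inside the stated range.*

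*(d) For $d=1$, write $|\omega|=2\cosh\kappa$ with $\kappa>0$. Then $\gamma^{\rm CPA}_E(1)=\kappa$, and*
$$\cosh2\gamma_E(1)=\cosh2\kappa-\tfrac12\Sigma'(m)\coth\kappa .$$

*(e) For semicircular $\mu$ and $d\le4$, there is $c>0$ such that $\gamma_E(x)\sim c|x|(E-E_+)^{1/4}$ as $E$ decreases to $E_+=\max S$.*

*Proof.* If $g\notin K^c$, the terms of $\Pi(g)$ grow exponentially along some lattice ray. Thus $K\subset K^c$, and uniqueness of $g(x)$ gives (a).

For $g\in\partial K^c$, apply Parseval's identity with a slightly larger $|\omega|$ and pass to the monotone limit:
$$\Pi(g)=\frac14\int_{[-\pi,\pi]^d}\frac{d^dk/(2\pi)^d}{\big(\sum_i\cosh g_i\,(1-\cos k_i)\big)^2+\big(\sum_i\sinh g_i\,\sin k_i\big)^2}.$$
The denominator vanishes only at $k=0$. Nearby, in coordinates $p_i=\sin k_i$, it is comparable to $|p|^4+(u\cdot p)^2$ with $u\ne0$. The integral is finite exactly when $d\ge4$. This proves (b).

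For the semicircle law, $E(\omega)=\omega+\sigma^2G_\nu(\omega)$ has derivative $1-\sigma^2\Pi(0)$, which increases with $\omega$. While this is positive, the inverse function continues the subordination function analytically along the real axis from $+\infty$. So $E(\omega)$ lies above $S$. For $d\ge4$ we have $\Pi(0)<\Pi(g(x))<\infty$, which gives (c).

For $d=1$, $|G^c(x)|=e^{-\kappa|x|}/(2\sinh\kappa)$. Summing the geometric series gives $\Pi(g)=\coth\kappa/[2(\cosh2\kappa-\cosh2g)]$ for $|g|<\kappa$, and (d) follows.

For $d\le4$, $\Pi(0)$ diverges as $\omega\downarrow2d$. Hence $E'(\omega_+)=0$ at some $\omega_+>2d$, with $E''(\omega_+)>0$. There $\hat q(0)=1$, so Lemma 3 identifies $E(\omega_+)$ with $E_+$. Thus $E'(\omega)\sim[2E''(\omega_+)(E-E_+)]^{1/2}$. The constraint in (19) reads $\sigma^2(\Pi(g)-\Pi(0))\le E'(\omega)$. By cubic symmetry,
$$\Pi(g)-\Pi(0)=2|g|^2\sum_xx_1^2G^c(x)^2+O(|g|^4).$$
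So $K$ is asymptotically a ball of radius $c(E-E_+)^{1/4}$, which proves (e). ∎

In the continuum limit, (d) becomes $\gamma^2=\kappa^2-\sigma^2/(4\kappa)$ for Gaussian disorder. This agrees with the many-channel formula of [12], where the exponent $1/4$ was found for $d=1$. The condition in (a) is analogous to the $L^2$ condition for directed polymers [26].

Two consequences concern the effect of noise on transfer. First, let $\mu$ have mean zero and let $E>\max S$. By continuity from $+\infty$, we have $\omega>2d$ and $w>\max\operatorname{supp}\mu$. Jensen's inequality gives $1/G_\mu(w)<w$, so $\omega<E$ by (2). Hence $\gamma_E$ is strictly smaller than the coefficient of the clean bridge. In this regime disorder enhances the coupling exponentially.

Second, let $\mu=\frac12(\delta_W+\delta_{-W})$ with $W^2>2d$. By [20], $v^{-1}A$ has spectral radius $\sqrt{2d}/W<1$, so $E=0$ lies in a gap. By symmetry $m(0)=0$, and the CPA amplitude vanishes identically. Formula (3) nevertheless gives the finite coefficient
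$$\gamma_0(x)=\max\Big\{g\cdot x:\ 2\sum_i\cosh2g_i\le W^2\Big\}.$$

## VII. Conclusions

For unitarily invariant disorder satisfying (A1) and (A2), the large-$n$ limit of the tunnelling coefficient is given by (3) in every dimension. The Blue's function enters twice, as (19) shows. Its value fixes the coherent medium, and its derivative fixes the weight of the scattered pathways. The CPA retains only the first contribution. It overestimates the limiting coefficient for $d\le3$, and for $d\ge4$ it is exact up to the threshold of Theorem 2.

That threshold is a statement about the limit $n\to\infty$; we have not proved a phase transition at finite $n$. The argument also gives no rate of convergence in $n$, and it does not treat real symmetric disorder.
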